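# Optimal unbiased subsampling in Sobolev reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a kernel estimator is trained on $s$ independent draws from $n$ observations, the best inclusion probabilities leave a variance of order $1/s$. We determine how much is gained by optimizing over all unbiased weightings of $s$ observations, for Sobolev kernels of smoothness $m$ in dimension $d$. At the unregularized risk minimizer, the optimal variance is of order $n^{1-2m/d}/s$ if $m<d$ and $s^{1-2m/d}/n$ if $m>d$. This phase transition carries over to the estimator. For $m>d$, a subsample as small as the effective dimension retains the full-data minimax rate in the kernel norm. For $m<d$, every stable unbiased design needs polynomially more points, and we find the exact order. The optimal sizes are attained by a design computed in $O(n\log n)$ operations, without any kernel evaluation.

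## 1 Introduction

Subsampling lowers the cost of a kernel method by replacing the empirical risk with an unbiased estimate supported on few observations. Building on the parametric theory of Wang, Zhu and Ma (2018) and Wang, Zou and Wang (2022), Vayness and Sangnier (2026) analyze this approach in a reproducing kernel Hilbert space (RKHS). They prove asymptotic normality at rate $s^{-1/2}$ for Multinomial and Poisson subsampling, and find the L-optimal probabilities, which minimize the trace of the covariance of the gradient. Their target is a regularized risk minimizer, and they leave the unregularized one open.

Tuning the probabilities only changes a constant, and dependent draws can do more. Stratification (Haber, 1969; Wang, Wang and Hu, 2026), balanced sampling (Deville and Tillé, 2004) and determinantal sampling (Tran et al., 2026) exploit regularity of the summands. Kernel recombination (Hayakawa et al., 2022) and thinning (Carrell et al., 2025) exploit spectral decay, and Gong et al. (2024) apply thinning to kernel ridge regression. These are approximation guarantees, which do not tend to zero as $n$ grows with $s$ fixed. They leave one resource unused: in a large dataset, each observation has close neighbors whose noise can cancel its own.

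We quantify this resource for Sobolev kernels. Put $\beta=2m/d$ and let $D$ be the effective dimension of the full-data problem. The main results are the following orders.

| | Optimal L-criterion | Smallest size retaining the full-data rate |
|---|---|---|
| $d/2<m<d$ | $n^{1-\beta}/s$ | $D\,(n/D)^{2-\beta}$ |
| $m=d$ | $\log^2(n/s)/(ns)$ | $D\log^2 n$ |
| $m>d$ | $s^{1-\beta}/n$ | $D$ |

Upper and lower bounds match up to constants, with one exception: when $m=d$ is even, our lower bounds have a single logarithm. The lower bounds allow arbitrary dependence between draws and arbitrary use of the labels. Biased weights can always reach size $O(D)$, so the transition is the price of unbiasedness.

The construction combines calibration weights (Deville and Särndal, 1992) with the flight phase of the cube method (Deville and Tillé, 2004). As in Hayakawa et al. (2022), one extra constraint controls the remainder. The accounting across scales is in the spirit of Dudley (1969) and Ajtai et al. (1984).

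Section 2 sets the framework. Section 3 gives the optimal L-criterion, Section 4 the rates for the estimator, and Section 5 the design. The proofs are in Appendix A.

## 2 Background

Let $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ consist of independent copies of $(X,Y)\sim P$, where $X$ lies in the torus $[0,1)^d$. Write $P_n$ for the empirical distribution, $\eta(X)=\mathbb E[Y\mid X]$ and $\varepsilon=Y-\eta(X)$. The kernel $k$ has RKHS $\mathbb H$, and $K_x=k(x,\cdot)$.

The loss has derivative $\ell'(\hat y,y)=\sigma(\hat y)-y$, in one of two cases. For least squares, $\sigma(\hat y)=\hat y$. For twice the logistic loss, with $Y\in\{\pm1\}$, $\sigma(\hat y)=\tanh(\hat y/2)$.

### 2.1 Assumptions

Fix $m>d/2$, $t\in(m,2m]$, $A\ge1$ and $v\in(0,1/2]$, and put $\beta=2m/d$ and $\gamma=m-d/2$.

**Assumption 1.** One has $k(x,x')=\sum_{\xi\in\mathbb Z^d}\mu_\xi\cos(2\pi\xi\cdot(x-x'))$ with $\mu_\xi=\mu_{-\xi}\asymp(1+|\xi|)^{-2m}$.

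Thus $\mathbb H$ is the periodic Sobolev space $H^m$, with an equivalent norm. The periodized Matérn kernel of index $\gamma$ is an example.

**Assumption 2.** The density of $X$ lies in $[1/A,A]$, $|Y|\le1$, and $\operatorname{Var}(Y\mid X)\ge v$.

**Assumption 3.** One has $\eta=\sigma\circ h^\star$ with $\|h^\star\|_{H^t}\le1$.

The function $h^\star$ minimizes the unregularized risk. Let $\mathcal P$ be the set of distributions satisfying Assumptions 2 and 3. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d,k,t,A,v$. We call $m=d$ with $d$ even the *exceptional case*.

### 2.2 Unbiased designs

An *unbiased design of size $s$* is a random vector $w\in[0,\infty)^n$, built from $\mathcal D_n$ and independent randomness, such that
$$\mathbb E[w_i\mid\mathcal D_n]=\frac1n\quad\text{for all } i,\qquad \mathbb E\,\#\{i:w_i>0\}\le s .$$
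It is *stable* if $\mathbb E(\sum_iw_i)^2\le A$. The subsampled risk minimizer $h_w$ minimizes
$$\mathcal R_w(h)=\sum_{i=1}^nw_i\,\ell(h(X_i),Y_i)+\frac\lambda2\|h\|_{\mathbb H}^2 .$$
The weights $w_i=1/n$ give the full-data estimator $\hat h_n$.

The Horvitz–Thompson weights of Multinomial and Poisson subsampling with probabilities $\pi_i$ are unbiased designs. They satisfy $\mathbb E(\sum_i w_i)^2\le1+s^{-1}\mathbb E\max_i(n\pi_i)^{-1}$, so Assumption 5 of Vayness and Sangnier (2026) makes them stable for some $A$. Our definition also lets the weight of a selected point depend on the rest of the draw, and the upper bounds use this freedom.

## 3 Limits of variance reduction

The L-criterion of a design is the trace of the covariance that it adds to the gradient at $h^\star$:
$$V(w)=\mathbb E\Big\|\sum_{i=1}^n\Big(w_i-\frac1n\Big)\varepsilon_iK_{X_i}\Big\|_{\mathbb H}^2 .$$
Up to the factor $1/s$, it is the finite-sample form of the quantity minimized in Proposition 4.1 of Vayness and Sangnier (2026), with $h^\star$ as target. Define
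$$\Phi(n,s)=\begin{cases}n^{1-\beta}/s,&m<d,\\ \log^2(n/s)/(ns),&m=d,\\ s^{1-\beta}/n,&m>d.\end{cases}$$

**Theorem 3.1 (Optimal L-criterion).** There are constants $s_0,c_0>0$ such that, under Assumptions 1 and 2 and for $s_0\le s\le c_0n$,
$$c\,\Phi(n,s)\le\inf_wV(w)\le C\,\Phi(n,s).$$
The infimum is over all unbiased designs of size $s$. In the exceptional case, the lower bound is replaced by $c\log(n/s)/(ns)$.

The theorem holds for each distribution separately. Like the L-optimal probabilities, the designs in it may depend on $P$. The next section removes this dependence.

**Remark.** Any gain over $1/s$ requires both dependent draws and access to the labels. Put $k_0=k(x,x)$. For Multinomial or Poisson subsampling with any probabilities, the variance formula and Cauchy–Schwarz give
$$V(w)\ge k_0\Big(\mathbb E\sum_i\frac{\varepsilon_i^2}{n^2s\pi_i}-\frac1n\Big)\ge k_0\Big(\frac{v^2}{4s}-\frac1n\Big).$$
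For any design that ignores the labels, the cross terms vanish, so
$$V(w)\ge k_0v\Big(\mathbb E\sum_iw_i^2-\frac1n\Big)\ge k_0v\Big(\frac1s-\frac1n\Big).$$

**Remark.** The threshold has a simple explanation. In a cube containing $b$ observations, all but a fraction $b^{-1/2}$ of the residual mass cancels locally. A group that cancels within such a cube has gradient norm $(b/n)^{(\beta-1)/2}$ per unit mass. The product of these quantities is proportional to $b^{\beta/2-1}$. The finest scale therefore dominates when $m<d$, and the coarsest when $m>d$.

## 4 Rates for the subsampled risk minimizer

We regularize as for the full dataset, and set
$$D=n^{d/(2t+d)},\qquad\lambda=D^{-\beta},\qquad\delta_n^2=\frac{D}{n\lambda}=D^{-2(t-m)/d}.$$
Here $D$ is the order of the effective dimension and $\delta_n^2$ is the classical minimax rate in squared $\mathbb H$-norm (Stone, 1982). Define
$$\mathcal M(n,s)=\inf_w\sup_{P\in\mathcal P}\mathbb E\big[\|h_w-h^\star\|_{\mathbb H}^2\wedge1\big],\qquad s_n^\star=\begin{cases}D(n/D)^{2-\beta},&m<d,\\ D\log^2n,&m=d,\\ D,&m>d,\end{cases}$$
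where $w$ ranges over the stable unbiased designs of size $s$.

**Theorem 4.1 (Optimal subsample size).** Let Assumption 1 hold and fix $\kappa\in(0,1]$, on which constants may depend. The following holds for all large $n$.

1. For $s\ge\kappa D$,
$$\mathcal M(n,s)\asymp\min\Big\{1,\ \delta_n^2\Big(1+\frac{s_n^\star}{s}\Big)\Big\}.$$
Algorithm 1 with budget $s\wedge s_n^\star$ attains this order.
2. For $1\le s\le D$, one has $\mathcal M(n,s)\ge c\,\delta_n^2(D/s)^{2(t-m)/d}$.
3. If $m\le d$ and $\kappa D\le s\le s_n^\star$, the lower bound in item 1 holds at every $P\in\mathcal P$, even for designs that depend on $P$.

In the exceptional case, $s_n^\star$ is replaced by $D\log n$ in the lower bound of item 1 and throughout item 3.

Outside the exceptional case, unbiased subsampling of size $s_n$ can therefore retain the full-data rate if and only if $s_n^\star=O(s_n)$.

**Example (Matérn kernels).** Take $t=2m$. The Laplace kernel has $m=(d+1)/2$. In dimension one it needs $n^{1/5}\log^2n$ points, while $D=n^{1/5}$. In dimension two it needs $n^{5/8}$ points, while $D=n^{1/4}$. For the Matérn kernel of index $3/2$ in dimension two, $D=n^{1/6}$ points suffice.

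The next result shows that neither sparsity nor positivity of the weights causes the transition. It is an existence statement, since its weights are built from $\hat h_n$.

**Proposition 4.2 (Biased weights).** Under Assumptions 1–3, for every $m>d/2$ there are nonnegative weights depending only on $\mathcal D_n$ and independent randomness, with at most $CD$ nonzero entries, such that $\|h_w-h^\star\|_{\mathbb H}=O_{\mathbb P}(\delta_n)$.

For comparison, we also treat a fixed regularization parameter, which is the regime of Vayness and Sangnier (2026). The score at the target is then not conditionally centered, and no transition occurs. The proof only needs the classical arguments of Haber (1969) and Bakhvalov (1959).

**Proposition 4.3 (Fixed regularization).** Let Assumptions 1–3 hold, fix $\lambda>0$, and let $h_0$ minimize the regularized population risk. For $s_0\le s\le n/2$, Algorithm 1 satisfies
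$$\mathbb E\|h_w-\hat h_n\|_{\mathbb H}^2\le C_\lambda s^{-\beta}.$$
If $h_0\ne0$, every linear combination $h$ of $s$ kernel sections satisfies $\|h-h_0\|_{\mathbb H}^2\ge c_{\lambda,P}\,s^{-\beta}$.

In particular, $h_w$ has the limit law of $\hat h_n$ once $s\gg n^{d/(2m)}$. If $h_0\neq0$, no subsample of size $o(n^{d/(2m)})$ gives a $\sqrt n$-consistent estimator.

## 5 Multiscale subsampling estimator

Let $\mathcal Q_j$ be the set of the $N_j=2^{jd}$ dyadic cubes of side $2^{-j}$. A cube $Q$ has side $r_Q$ and volume $|Q|$, and $i\in Q$ means $X_i\in Q$. Put $q=\lceil2m\rceil$, let $\Pi_l$ be the space of polynomials of degree at most $l$, and set
$$s_0=(\dim\Pi_{2q}+1)(\dim\Pi_{2q}+\dim\Pi_q).$$
We use the following standard randomized form of Carathéodory's theorem.

**Lemma 5.1 (Thinning).** Let $u\in[0,\infty)^I$ with $I$ finite, and consider $r$ linear forms whose span contains the total mass. There is a random $u'\ge0$ with $\mathbb Eu'=u$ and at most $r$ nonzero entries, on which these forms take the same values as on $u$. It can be drawn in $O_r(|I|)$ operations.

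The algorithm splits the empirical measure into nonnegative pieces, each with exactly cancelling residuals, and then thins twice.

**Algorithm 1 (Multiscale subsampling).** Given $s_0\le s\le n/2$, let $j_0$ and $J$ be the largest levels with $s_0N_{j_0}\le s$ and $N_J\le n$. Put $N=N_{j_0}$. Process each nonempty *cell* $U\in\mathcal Q_{j_0}$ independently.

1. Fit $\hat\eta\in\Pi_q$ by least squares to the data in $U$, and put $g_i=Y_i-\hat\eta(X_i)$.
2. For each dyadic $Q\subseteq U$ of level at most $J$, let $(z_i^Q)_{i\in Q}$ be the orthogonal projection of the all-ones vector onto $\{(g_ip(X_i))_{i\in Q}:p\in\Pi_q\}$. With $\max\emptyset=0$, set
$$\alpha_Q=1\wedge\max_{i\in Q}|z_i^Q|,\qquad\tau_Q=\sum_{Q\subseteq Q'\subseteq U}\alpha_{Q'} .$$
3. For $i\in Q\in\mathcal Q_j$ and $j_0\le j\le J$, set
$$\omega_i^j=(1+\alpha_Q-2\tau_Q)_+(1-z_i^Q),\qquad u_i^Q=\frac{\omega_i^j-\omega_i^{j+1}}n,$$
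where $\omega_i^{J+1}=0$. The *piece* $u^Q$ is zero outside $Q$, and $M_Q=\sum_iu_i^Q$ is its mass.
4. Thin the vector of nonzero masses $(M_Q)$, rescaling the pieces accordingly. Preserve the moments $\sum_Q\sum_iu_i^Qp(X_i)$ for $p\in\Pi_{2q}$, and the *cost*
$$B_U=\sum_Qr_Q^\gamma M_Q .$$
5. Thin each surviving piece, preserving its moments of $p(X_i)$ for $p\in\Pi_{2q}$ and of $g_ip(X_i)$ for $p\in\Pi_q$. The weights on $U$ are the sum of the resulting vectors.

**Proposition 5.2.** For any dataset, Algorithm 1 takes $O(n\log n)$ arithmetic operations and returns an unbiased design with at most $s$ nonzero weights. In each cell, it reproduces the empirical moments of $p(X)$ for $p\in\Pi_{2q}$ and of $Yp(X)$ for $p\in\Pi_q$. In particular $\sum_iw_i=1$, so the design is stable.

The algorithm uses the kernel only through $m$. For a given budget, it does not depend on $\lambda$, on $t$ or on the loss.

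## 6 Conclusion and discussion

For Sobolev kernels, the L-optimal variance of independent subsampling can be reduced by a polynomial factor, and Theorem 3.1 gives the limit of this reduction. Unbiasedness costs only a constant factor in subsample size when $m>d$, and a power of $n$ when $m<d$.

A logarithmic gap remains when $m=d$ is even, because the inverse inequality of Lemma A.2 needs $\gamma$ not to be an integer. Our lower bounds also concern the RKHS norm and the regularization parameter of the full-data problem. They do not rule out smaller subsamples when only prediction error matters, or when the design and a larger regularization parameter are tuned jointly.

## A Proofs

Write
$$\nu_n=\frac1n\sum_i\varepsilon_i\delta_{X_i},\qquad\nu_w=\sum_iw_i\varepsilon_i\delta_{X_i},$$
and let $\|\cdot\|_*$ be the dual norm of $\mathbb H$. Then $V(w)=\mathbb E\|\nu_w-\nu_n\|_*^2$. The supremum norm on $Q$ is $\|\cdot\|_Q$, and distances on the torus are taken in the maximum norm. Note that $2^{-j\gamma}=N_j^{(1-\beta)/2}$.

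### A.1 Intermediate results

Let $\rho_Q(f)=\min_{p\in\Pi_q}\|f-p\|_Q$. For $a\in[m,2m]$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give $\rho_Q(f)\le Cr_Q^{a-d/2}|f|_{H^a(Q)}$. Squared Sobolev seminorms are superadditive over disjoint cubes, so
$$\sum_{Q\in\mathcal Q_j}\rho_Q(f)^2\le CN_j^{1-2a/d}\|f\|_{H^a}^2.\tag{A.1}$$
We also use that, for $a>d/2$, $H^a$ is an algebra and $h\mapsto\sigma\circ h$ maps bounded subsets of $H^a$ to bounded subsets (Runst and Sickel, 1996, Chapters 4 and 5). Hence Assumption 3 gives $\|\eta\|_{H^t}\le C$.

For a cube $Q$ of level at least 3, a *$Q$-atom* is a smooth function supported in the concentric cube $7Q$ whose derivatives of order $l$ are bounded by $r_Q^{\gamma-l}$, for $0\le l\le q$. Fix a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^d)$ whose derivatives of orders $0$ to $q$ are bounded by 1. Let $\psi_Q$ be its copy on $Q$, with the same height. Then $r_Q^\gamma\psi_Q$ is a $Q$-atom.

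For a bounded functional $\nu$ on $\mathbb H$ and $j\ge3$, set
$$e_Q(\nu)=\sup_{Q\text{-atoms }\phi}\nu(\phi),\qquad\mathcal E_j(\nu)^2=\sum_{l\ge j}\sum_{Q\in\mathcal Q_l}e_Q(\nu)^2,\qquad a_j(\nu)=2^{-j\gamma}\sum_{Q\in\mathcal Q_j}|\nu(\psi_Q)|.$$
The first bound below is dual to the atomic estimate of Frazier and Jawerth (1985).

**Lemma A.1.** One has $\mathcal E_j(\nu)\le C\|\nu\|_*$ and $\mathbb E\,\mathcal E_j(\nu_n)^2\le CN_j^{1-\beta}/n$. Under Assumption 3, $\mathcal E_j(\langle h^\star,\cdot\rangle_{\mathbb H})\le C2^{-j(t-m)}$.

*Proof.* Let $f_l=\sum_{Q\in\mathcal Q_l}c_Q\phi_Q$ for atoms $\phi_Q$, and put $b_l^2=\sum_{Q\in\mathcal Q_l}c_Q^2$. Bounded overlap gives $\|f_l\|_{H^a}\le C2^{l(a-m)}b_l$ for $a=0$ and $a=q$, and hence for all $a\in[0,q]$ by interpolation. For $l\le l'$,
$$|\langle f_l,f_{l'}\rangle_{\mathbb H}|\le C\|f_l\|_{H^{2m}}\|f_{l'}\|_{L^2}\le C2^{-m(l'-l)}b_lb_{l'}.$$
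Thus $\|\sum_lf_l\|_{\mathbb H}^2\le C\sum_lb_l^2$, and the first bound follows by duality. The last one follows in the same way from
$$|\langle h^\star,f_l\rangle_{\mathbb H}|\le C\|f_l\|_{H^{2m-t}}\le C2^{-l(t-m)}b_l.$$

After rescaling $Q$ to unit size and dividing by $r_Q^\gamma$, the atoms lie in a fixed ball of $H^q(\mathbb R^d)$. Point evaluations are uniformly bounded on this Hilbert space. The summands of $\nu_n$ are independent and centered, so
$$\mathbb E\,e_Q(\nu_n)^2\le Cr_Q^{2\gamma}\,\mathbb P(X\in7Q)/n\le C|Q|^\beta/n.$$
Summing over the cubes gives the second bound. ∎

**Lemma A.2 (Inverse inequality).** Let $\nu$ be a signed measure with finite support $S$. Then $a_j(\nu)\le\sqrt{|S|}\,\mathcal E_j(\nu)$, and more generally
$$\sum_{l=j}^{j+L-1}a_l(\nu)\le\sqrt{L|S|}\,\mathcal E_j(\nu).$$
If $\gamma$ is not an integer, then $\sum_{l\ge j}a_l(\nu)\le C\sqrt{|S|}\,\mathcal E_j(\nu)$.

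*Proof.* At each level, at most $|S|$ cubes meet $S$. The first claims therefore follow from Cauchy–Schwarz.

For the last claim, consider the cubes of level at least $j$ that meet $S$. Call such a cube $Q$ *branching* if its level is $j$, or if there are $x\in S\cap Q$ and $x'\in S$ with $r_Q<|x-x'|\le2r_Q$.

*There are at most $C|S|$ branching cubes.* This is the count behind well-separated pair decompositions (Callahan and Kosaraju, 1995). At most $|S|$ of them have level $j$. For the others, order $S$ by repeatedly taking a point farthest from those already taken, and call that distance its radius. The first point has infinite radius. Every point of $S$ is then within $r/4$ of a point of radius greater than $r/4$, for each $r>0$.

Apply this with $r=r_Q$ to $x$ and $x'$. We get two distinct points at distance at most $5r/2$ from each other. The later one has radius in $(r/4,5r/2]$ and lies within $3r$ of $Q$. Charge $Q$ to this point. Each point is charged a bounded number of times, which proves the count.

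*The other cubes are controlled by branching ones.* Let $Q$ be non-branching, put $r=r_Q$, and fix $x\in S\cap Q$. Among the cubes containing $x$, let $Q^+$ be the nearest branching ancestor of $Q$ and $Q^-$ the nearest branching descendant. Their sides satisfy $r^+\ge2r$ and $r^-\le r/2$. Put $r^-=0$ if $Q^-$ does not exist. No point of $S$ is at a distance in $(2r^-,r^+]$ from $x$.

Let $T$ be the Taylor polynomial of $\psi_Q$ at $x$ of degree $\lfloor\gamma\rfloor$. Let $\chi_R$ be a rescaled smooth cutoff, equal to 1 within distance $2R/3$ of $x$ and to 0 beyond distance $R$. Then
$$\nu(\psi_Q)=\nu(T\chi_{r^+})+\nu\big((\psi_Q-T)\chi_{3r^-}\big),$$
where the last term is absent if $r^-=0$. By Taylor's formula and the Leibniz rule, the derivatives of order $l\le q$ of these two test functions are bounded by
$$C(r^+/r)^{\lfloor\gamma\rfloor}(r^+)^{-l}\quad\text{and}\quad C(r^-/r)^{\lfloor\gamma\rfloor+1}(r^-)^{-l},$$
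respectively. Consequently,
$$r^\gamma|\nu(\psi_Q)|\le C\Big(\frac r{r^+}\Big)^{\gamma-\lfloor\gamma\rfloor}e_{Q^+}(\nu)+C\Big(\frac{r^-}r\Big)^{\lfloor\gamma\rfloor+1-\gamma}e_{Q^-}(\nu).$$
Both exponents are positive.

A given $Q^-$ serves at most one cube per level. A given $Q^+$ serves at most $3^d$ cubes per level, because all of $S\cap Q^+$ lies within $2r^-\le r$ of $x$. Summing the geometric series gives
$$\sum_{l\ge j}a_l(\nu)\le C\sum_{Q\text{ branching}}e_Q(\nu),$$
and Cauchy–Schwarz concludes. ∎

**Lemma A.3.** Let $j\ge3$, $N_j\le n$ and $F_j=\sum_{Q\in\mathcal Q_j}\operatorname{sign}(\nu_n(\psi_Q))\psi_Q$. Then $|F_j|\le1$, and every unbiased design satisfies
$$\mathbb E\,\nu_w(F_j)\ge c\sqrt{N_j/n}.$$

*Proof.* Put $b=n/N_j\ge1$ and $Z=n\nu_n(\psi_Q)$. Assumption 2 gives $\mathbb EZ^2\ge cb$ and $\mathbb EZ^4\le Cb^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\sqrt b.$$
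Since $F_j$ depends only on the data, unbiasedness gives $\mathbb E\nu_w(F_j)=\mathbb E\nu_n(F_j)\ge cN_j\sqrt b/n$. ∎

### A.2 Proofs of Lemma 5.1 and Proposition 5.2

*Proof of Lemma 5.1.* While more than $r$ entries are positive, choose $r+1$ of them, and a nonzero direction supported on them that annihilates the forms. Its entries sum to zero, so they take both signs. The line through $u$ in this direction therefore meets the nonnegative orthant in a bounded segment. Move to one of its two endpoints, with the probabilities that keep the mean equal to $u$. Each move removes at least one positive entry. ∎

*Proof of Proposition 5.2.* Call a vector $u$ *balanced* if $\sum_iu_ig_ip(X_i)=0$ for all $p\in\Pi_q$. The normal equations give $z^U=0$, so $\omega^{j_0}=1$.

Let $Q\subsetneq U$ have level $j\le J$ and parent $Q'$. For $i\in Q$,
$$(1-2\tau_Q)_+\le\omega_i^j\le(1-2\tau_{Q'})_+.\tag{A.2}$$
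This is immediate if $1+\alpha_Q-2\tau_Q\le0$. Otherwise this factor lies in $(0,1]$, and $|z_i^Q|\le\alpha_Q<1$. Then $\omega_i^j$ is nonnegative and within $\alpha_Q$ of the factor, which gives (A.2) because $\tau_Q=\tau_{Q'}+\alpha_Q$.

By (A.2), the pieces are nonnegative, and they sum to the uniform weights $1/n$. The restriction of $\omega^j$ to each cube of level $j$ is balanced, being a multiple of $1-z^Q$. Hence each piece is balanced.

Steps 4 and 5 preserve expectations, polynomial moments and balance, and they leave at most $s_0$ points per cell. Since $Y_ip(X_i)=g_ip(X_i)+(\hat\eta p)(X_i)$, they also preserve the moments of $Yp(X)$. Each of the $O(\log n)$ levels takes $O(n)$ operations. ∎

### A.3 Error of the multiscale design

For a cube $Q$ of level $j\le J+1$, define
$$\Lambda_Q=\frac1{|Q|}\max_{l\in\{0,1,2\}}\ \sup_{p\in\Pi_{2q},\,\|p\|_Q\le1}\big|(P_n-P)(\varepsilon^lp\mathbf 1_Q)\big|.$$
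Expand $p$ in a rescaled monomial basis. Fourth moments of independent sums and Bernstein's inequality give
$$\|\Lambda_Q\|_4\le C\sqrt{N_j/n},\qquad\|P_n(Q)\|_4\le C|Q|,\qquad\mathbb P(\Lambda_Q>x)\le Ce^{-cx^2n/N_j}\tag{A.3}$$
for $0<x\le1$. Here $\|\cdot\|_r$ is the $L^r$-norm of a random variable.

By equivalence of norms on $\Pi_q$, there is a constant $c_1>0$ such that $\Lambda_Q\le c_1$ implies, for all $p\in\Pi_q$,
$$P_n(Q)\le C|Q|,\qquad\min\{P_n(p^2\mathbf 1_Q),\,P_n(\varepsilon^2p^2\mathbf 1_Q)\}\ge c|Q|\,\|p\|_Q^2.\tag{A.4}$$

**Lemma A.4.** Compute $\alpha_Q$ as in Step 2 from any numbers $g_i$ satisfying $|g_i-\varepsilon_i|\le\zeta$ for $i\in Q$. Then $\alpha_Q\le C(\Lambda_Q+(\zeta\wedge1))$.

*Proof.* Since $\alpha_Q\le1$, we may assume that $\Lambda_Q+\zeta$ is below a small constant. Write $z_i^Q=g_ip(X_i)$. Using $g_i^2\ge\varepsilon_i^2/2-\zeta^2$, (A.4) and orthogonality,
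$$c|Q|\,\|p\|_Q^2\le P_n(g^2p^2\mathbf 1_Q)=P_n(gp\mathbf 1_Q)\le C|Q|(\Lambda_Q+\zeta)\|p\|_Q.$$
The claim follows because $|g_i|\le3$. ∎

**Lemma A.5.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\nu_w-\nu_n=\Xi+\Upsilon$, where
$$\mathbb E\|\Xi\|_*^2\le C\Phi(n,s)+CN^{-1-\beta}\sum_U\rho_U(\eta)^2,\qquad|\Upsilon(f)|\le C\sqrt N\sum_UP_n(U)\rho_U(\eta)\|f\|_{L^2(U)}.$$

*Proof.* Fix a cell $U$. Let $\pi\in\Pi_q$ attain $\rho=\rho_U(\eta)$, and put $\zeta=\|\hat\eta-\eta\|_U$, with $\hat\eta=0$ if $U$ is empty.

*The local fit.* Suppose $\Lambda_U\le c_1$. The normal equations give, for $p=\hat\eta-\pi$,
$$c|U|\,\|p\|_U^2\le P_n(p^2\mathbf 1_U)=P_n\big((\varepsilon+\eta-\pi)p\mathbf 1_U\big)\le C|U|(\Lambda_U+\rho)\|p\|_U.$$
Hence $\zeta\wedge1\le C(\Lambda_U+\rho)$. This bound is trivial if $\Lambda_U>c_1$.

*The cost.* By Lemma A.4 and (A.3), a cube $Q\subseteq U$ of level $j\le J$ satisfies $\|\alpha_Q\|_4\le C(\sqrt{N_j/n}+\rho)$. Summing over its ancestors,
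$$\|\tau_Q\|_4\le C\big(\sqrt{N_j/n}+(j-j_0)\rho\big).$$
Set $\tau_Q=1$ at level $J+1$, where this bound still holds. By (A.2), $\omega_i^j-\omega_i^{j+1}\le2\tau_Q$ for $i\in Q\in\mathcal Q_{j+1}$. Thus
$$B_U\le2\sum_{j=j_0}^J2^{-j\gamma}\sum_{Q\in\mathcal Q_{j+1},\,Q\subseteq U}P_n(Q)\,\tau_Q.$$
The inequalities of Minkowski and Cauchy–Schwarz, with (A.3), give
$$\|B_U\|_2\le\frac CN\Big(\frac1{\sqrt n}\sum_{j=j_0}^JN_j^{1-\beta/2}+N^{(1-\beta)/2}\rho\Big).\tag{A.5}$$
The same bound holds for $\|(\zeta\wedge1)P_n(U)r_U^\gamma\|_2$.

*The decomposition.* Let $T_U$ be the $L^2(U)$-projection onto $\Pi_q$. It satisfies
$$\|f-T_Uf\|_U\le C\rho_U(f),\qquad\|T_Uf\|_U\le C\sqrt N\|f\|_{L^2(U)}.\tag{A.6}$$
Define $\Xi=\sum_U\Xi_U$ and $\Upsilon$ by
$$\Xi_U(f)=\sum_{i\in U}\Big(w_i-\frac1n\Big)\varepsilon_i(f-T_Uf)(X_i),\qquad\Upsilon(f)=\sum_U\sum_{i\in U}\Big(w_i-\frac1n\Big)\varepsilon_iT_Uf(X_i).$$
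By moment matching, $\varepsilon_i$ may be replaced by $(\pi-\eta)(X_i)$ in $\Upsilon$. Since $\sum_{i\in U}|w_i-1/n|\le2P_n(U)$, the bound on $\Upsilon$ follows from (A.6).

By (A.1) and (A.6), one always has $\|\Xi_U\|_*\le CP_n(U)r_U^\gamma$. Suppose now that $\zeta\le1$. A nonnegative balanced vector $u$ supported in $Q$ satisfies
$$\Big|\sum_iu_ig_i(f-T_Uf)(X_i)\Big|\le3\rho_Q(f)\sum_iu_i\le Cr_Q^\gamma\|f\|_{\mathbb H}\sum_iu_i.$$
On $U$, both $w$ and the uniform weights are sums of such vectors, with total cost $B_U$. Since $|\varepsilon_i-g_i|\le\zeta$, we obtain in all cases
$$\|\Xi_U\|_*\le CB_U+C(\zeta\wedge1)P_n(U)r_U^\gamma.$$

Given the data, the $\Xi_U$ are independent and centered. Therefore (A.5) gives
$$\mathbb E\|\Xi\|_*^2=\sum_U\mathbb E\|\Xi_U\|_*^2\le\frac C{nN}\Big(\sum_{j=j_0}^JN_j^{1-\beta/2}\Big)^2+CN^{-1-\beta}\sum_U\rho_U(\eta)^2.$$
As $N\asymp s$ and $N_J\asymp n$, the first term is at most $C\Phi(n,s)$. ∎

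### A.4 Proof of Theorem 3.1

*Upper bound.* Run Algorithm 1 on the responses $\varepsilon_i/2$. They satisfy Assumption 2 with $v/4$ in place of $v$, and their regression function is zero. Lemma A.5 then gives $V(w)\le C\Phi(n,s)$.

*Lower bound.* Since $a_j(\nu)\ge2^{-j\gamma}\nu(F_j)$, Lemma A.3 gives
$$\mathbb E\,a_j(\nu_w)\ge cN_j^{1-\beta/2}/\sqrt n\qquad(j\ge3,\ N_j\le n).\tag{A.7}$$
By Lemma A.1,
$$\mathbb E\,\mathcal E_j(\nu_w)^2\le CV(w)+CN_j^{1-\beta}/n.$$
Lemma A.2 and Cauchy–Schwarz give $(\mathbb Ea_j(\nu_w))^2\le s\,\mathbb E\mathcal E_j(\nu_w)^2$. Hence, for a large enough constant $C_1$,
$$V(w)\ge c\,\frac{N_j^{2-\beta}}{ns}\qquad\text{whenever }C_1s\le N_j\le n.$$
For small enough $c_0$, there are $L\asymp\log(n/s)$ such levels. Take the largest if $\beta<2$, and the smallest if $\beta>2$.

If $\beta=2$, sum (A.7) over these $L$ levels and apply Lemma A.2 from the smallest one. Here $\gamma=d/2$. For odd $d$ we get
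$$\frac{cL^2}n\le s\Big(V(w)+\frac1{C_1ns}\Big).$$
For even $d$ the same inequality holds with $L$ in place of $L^2$. The last term is absorbed when $C_1$ is large. ∎

### A.5 Proof of Theorem 4.1

Put $\Delta=\|h_w-h^\star\|_{\mathbb H}\wedge1$ and $\|f\|_\lambda^2=\|f\|_{L^2}^2+\lambda\|f\|_{\mathbb H}^2$.

*Upper bound.* We may assume $\kappa D\le s\le s_n^\star$. Then $N\ge cD$, and $n/N$ grows at least as a power of $n$. By (A.3), the event $\mathcal G=\{\max_U\Lambda_U\le c_1\}$ fails with probability at most $\delta_n^2$.

On $\mathcal G$, approximate $f$ on each cell by a polynomial attaining $\rho_U(f)$. Moment matching and (A.4) give
$$\|f\|_{L^2(U)}^2\le C\sum_{i\in U}w_if(X_i)^2+C|U|\rho_U(f)^2.$$
Sum over the cells, and use (A.1) and $N^{-\beta}\le C\lambda$. This yields
$$\|f\|_\lambda^2\le C\Big(\sum_iw_if(X_i)^2+\lambda\|f\|_{\mathbb H}^2\Big).\tag{A.8}$$

Let $\Gamma$ be the norm, dual to $\|\cdot\|_\lambda$, of the derivative
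$$\mathcal R_w'(h^\star)=\lambda\langle h^\star,\cdot\rangle_{\mathbb H}-\nu_n-\Xi-\Upsilon.$$
We bound its four terms.

- By interpolation, $\lambda|\langle h^\star,f\rangle_{\mathbb H}|\le C\lambda\|f\|_{H^{2m-t}}\le C\lambda^{t/(2m)}\|f\|_\lambda$, and $\lambda^{t/m}=D/n$.
- The expected squared dual norm of $\nu_n$ is at most $n^{-1}\sum_\xi\mu_\xi/(\mu_\xi+\lambda)\le CD/n$.
- By (A.1), $\sum_U\rho_U(\eta)^2\le CN^{1-2t/d}$. Moreover $N^{-\beta-2t/d}\le CN^{1-\beta}/n\le C\Phi(n,s)$. By Lemma A.5, the expected squared dual norm of $\Xi$ is thus at most $C\Phi(n,s)/\lambda$.
- On $\mathcal G$, Lemma A.5 and Cauchy–Schwarz give $|\Upsilon(f)|\le CN^{-t/d}\|f\|_{L^2}\le C\sqrt{D/n}\,\|f\|_\lambda$.

Thus $\mathbb E[\Gamma^2\mathbf 1_{\mathcal G}]\le C(D/n+\Phi(n,s)/\lambda)$.

Let $f$ be the nonnegative multiple of $h_w-h^\star$ with $\|f\|_{\mathbb H}=\Delta$. By convexity, $\mathcal R_w(h^\star+f)\le\mathcal R_w(h^\star)$. Both $h^\star$ and $f$ are uniformly bounded, and $\sigma'\ge c$ on the corresponding interval. Taylor's formula and (A.8) therefore give, on $\mathcal G$,
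$$\sqrt\lambda\,\Delta\le\|f\|_\lambda\le C\Gamma.\tag{A.9}$$
Hence $\mathbb E\Delta^2\le C(\delta_n^2+\Phi(n,s)/\lambda^2)$. In each of the three regimes, substitution gives $\Phi(n,s)/\lambda^2\le C\delta_n^2s_n^\star/s$.

*Item 3.* Let $w$ be any stable unbiased design of size $s$. Define
$$\nu=\mathbf 1_{\{\Delta<1\}}\sum_iw_i\big(Y_i-\sigma(h_w(X_i))\big)\delta_{X_i}.$$
Stationarity of $h_w$ says that $\nu=\mathbf 1_{\{\Delta<1\}}\lambda\langle h_w,\cdot\rangle_{\mathbb H}$ as a functional. By Lemma A.1,
$$\mathcal E_j(\nu)^2\le C\lambda^2\big(\Delta^2+N_j^{-2(t-m)/d}\big).\tag{A.10}$$

Next, $|\nu(F_j)-\nu_w(F_j)|\le C\Delta\sum_iw_i$. If $\Delta<1$, this holds because $\sigma$ is Lipschitz and the kernel is bounded. If $\Delta=1$, it holds because $|\varepsilon_i|\le2$. By stability, the expectation of this bound is at most $C(\mathbb E\Delta^2)^{1/2}$. Lemma A.3 thus provides a constant $C_2$ such that
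$$\mathbb E\,a_j(\nu)\ge cN_j^{1-\beta/2}/\sqrt n\qquad\text{whenever } j\ge3\text{ and }C_2n\,\mathbb E\Delta^2\le N_j\le n.\tag{A.11}$$

Suppose $\beta<2$. Either $\mathbb E\Delta^2\ge2^{-d}/C_2$, and we are done, or (A.11) applies at level $J$. In the latter case, Lemma A.2, Cauchy–Schwarz and (A.10) give
$$\mathbb E\Delta^2+n^{-2(t-m)/d}\ge\frac{c\,n^{1-\beta}}{\lambda^2s}=c\,\delta_n^2\frac{s_n^\star}s.$$
The second term on the left is $o(\delta_n^2)$, and it is absorbed because $s\le s_n^\star$.

Suppose $\beta=2$. If $\mathbb E\Delta^2\ge\delta_n$, we are done, since $\delta_n^2s_n^\star/s\le\kappa^{-1}\delta_n^2\log^2n$. Otherwise (A.11) applies to all levels with
$$\max\{C_2n\delta_n,\sqrt{nD}\}\le N_j\le n.$$
Their number is of order $\log n$, and they satisfy $N_j^{-2(t-m)/d}=o(\delta_n^2)$. Sum (A.11) over these levels and apply Lemma A.2 and (A.10). For odd $d$,
$$\mathbb E\Delta^2+o(\delta_n^2)\ge\frac{c\log^2n}{\lambda^2ns}=c\,\delta_n^2\frac{s_n^\star}s.$$
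For even $d$, the same holds with a single logarithm. This proves item 3.

*Lower bound in item 1.* It remains to show $\mathcal M(n,s)\ge c\delta_n^2$, which is the usual minimax argument. Take $X$ uniform, $Y\in\{\pm1\}$, and targets
$$h_\theta=c_22^{-jt}\sum_{Q\in\mathcal Q_j}\theta_Q\psi_Q,\qquad\theta\in\{0,1\}^{\mathcal Q_j}.$$
For a small constant $c_2$, these distributions belong to $\mathcal P$ and have $|\eta|\le1/2$. Restricting the Sobolev seminorm to the cubes gives
$$\|h_\theta-h_{\theta'}\|_{\mathbb H}^2\ge c\,2^{-2j(t-m)}\|\theta-\theta'\|_1/N_j.\tag{A.12}$$
Take $N_j\asymp D$. The laws of $\mathcal D_n$ at neighboring $\theta$ have Kullback–Leibler divergence at most $Cn2^{-2jt}/N_j\le C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ has maximal expected Hamming error at least $cN_j$. Apply this to the $\theta$ whose $h_\theta$ is nearest to $h_w$, and use (A.12). The truncation at 1 is harmless, since $\delta_n\to0$.

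*Item 2.* Take $j\ge3$ with $2s\le N_j\le Cs$, and $h^\star=h_\theta$ with all $\theta_Q=1$. By translation invariance, $\langle h^\star,\psi_Q\rangle_{\mathbb H}$ does not depend on $Q$. By (A.12) with $\theta'=0$,
$$\langle h^\star,r_Q^\gamma\psi_Q\rangle_{\mathbb H}=\frac{2^{-j\gamma}\|h^\star\|_{\mathbb H}^2}{c_22^{-jt}N_j}\ge c\,2^{-j(t-m)}N_j^{-1/2}.$$
If $Q$ contains no selected point, the representer theorem gives $\langle h_w,\psi_Q\rangle_{\mathbb H}=0$. Let $N'$ be the number of such cubes, so that $\mathbb EN'\ge N_j/2$. Lemma A.1 gives $\Delta^2\ge c2^{-2j(t-m)}N'/N_j$. Taking expectations yields $\mathbb E\Delta^2\ge cs^{-2(t-m)/d}$. ∎

### A.6 Proofs of Propositions 4.2 and 4.3

In this section $g_i=Y_i-\sigma(\hat h_n(X_i))$. For any nonnegative weights, strong convexity of $\mathcal R_w$ and stationarity of $\hat h_n$ give
$$\|h_w-\hat h_n\|_{\mathbb H}\le\frac1\lambda\Big\|\sum_i\Big(w_i-\frac1n\Big)g_iK_{X_i}\Big\|_{\mathbb H}.\tag{A.13}$$

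*Proof of Proposition 4.2.* Use $N\asymp D$ dyadic cells. The argument leading to (A.9), applied to uniform weights, gives $\|\hat h_n-h^\star\|_\lambda^2=O_{\mathbb P}(D/n)$. Put $\zeta_U=\|\hat h_n-h^\star\|_U$. By Sobolev embedding, (A.1), (A.3) and (A.6),
$$\max_U(\Lambda_U+\zeta_U)=o_{\mathbb P}(1),\qquad\sum_U(\Lambda_U+\zeta_U)^2=O_{\mathbb P}(D^2/n).$$

Compute $z^U$ and $\alpha_U$ as in Step 2 from the present $g_i$. With probability tending to one, $\mathcal G$ holds and Lemma A.4 gives $\alpha_U\le C(\Lambda_U+\zeta_U)<1$ in all cells. If some $\alpha_U$ equals 1, set $w=0$. Otherwise the numbers
$$\frac{1-(1-\alpha_U)(1-z_i^U)}n,\qquad i\in U,$$
lie in $[0,2\alpha_U/n]$. They have the same moments of $g_ip(X_i)$, $p\in\Pi_q$, as the uniform weights. Thin them in each cell, preserving these moments and the mass. This gives weights $w$ with at most $CD$ nonzero entries.

Let $\tilde f=f-T_Uf$ on each cell. Then
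$$\sum_i\Big(w_i-\frac1n\Big)g_if(X_i)=\sum_iw_ig_i\tilde f(X_i)-P_n\big((g-\varepsilon)\tilde f\big)-P_n(\varepsilon\tilde f).$$
The first two terms are bounded by $CN^{-1}\sum_U(\Lambda_U+\zeta_U)\rho_U(f)$. The last is an average of $n$ independent centered functionals of $f$, each of norm at most $CN^{(1-\beta)/2}$. By (A.1), the whole functional has squared norm $O_{\mathbb P}(D^{1-\beta}/n)$. Now (A.13) gives $\|h_w-\hat h_n\|_{\mathbb H}^2=O_{\mathbb P}(\delta_n^2)$, and the triangle inequality concludes. ∎

*Proof of Proposition 4.3.* Comparing $\hat h_n$ with the zero function gives $\|\hat h_n\|_{\mathbb H}\le C_\lambda$. Hence $\|\sigma(\hat h_n)f\|_{\mathbb H}\le C_\lambda\|f\|_{\mathbb H}$.

Apply moment matching and (A.1) to $f$ and to $\sigma(\hat h_n)f$. The contribution of a cell $U$ to the sum in (A.13) then has norm at most $C_\lambda P_n(U)r_U^\gamma$. Given the data, these contributions are independent and centered. Their second moments sum to at most $C_\lambda N^{-\beta}$, which proves the upper bound.

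For the lower bound, stationarity of $h_0$ reads
$$\lambda\langle h_0,f\rangle_{\mathbb H}=\mathbb E\big[(\eta-\sigma\circ h_0)(X)f(X)\big].$$
As $h_0\ne0$, the continuous function $\eta-\sigma\circ h_0$ has constant sign and is bounded away from zero on some dyadic cube of level at least 3. Split this cube into between $2s$ and $2^{d+1}s$ equal dyadic cubes. At least $s$ of them contain no center of $h$, and each of those satisfies
$$|\langle h-h_0,r_Q^\gamma\psi_Q\rangle_{\mathbb H}|\ge c_{\lambda,P}\,s^{-(1+\beta)/2}.$$
Summing the squares and applying Lemma A.1 gives $\|h-h_0\|_{\mathbb H}^2\ge c_{\lambda,P}\,s^{-\beta}$. ∎
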